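# Sharp MSE Rates of the Gaussian Mixture Estimator for Arbitrary Observation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the conditional mean estimator (CME) of a Gaussian mixture model (GMM) in linear inverse problems with Gaussian noise. Koller, Fesl, Turan, and Utschick proved that it converges locally uniformly to the optimal CME as the number $K$ of components grows, provided that the observation matrix is invertible. We treat every observation matrix, obtain convergence of the mean square error (MSE), and determine the optimal rate up to logarithmic factors. For $N$-dimensional channels with bounded $p$th moment and a matrix of rank $r$, the worst-case excess MSE of the best GMM is $K^{-p/N}$ if $r=N$ and $K^{-(p-2)/r}$ if $r<N$. For light-tailed channels, we also determine how many components are needed when one GMM must serve all observation matrices. The lower bounds allow arbitrary weights, means, and covariance matrices.

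## I. Introduction

The MSE-optimal channel estimator is the CME, which requires the channel distribution and rarely has a closed form. Koller et al. [1] replace this distribution by a GMM, whose CME is explicit. They justify the replacement by a convergence theorem, recalled below as Theorem 1.

That theorem has three limitations. It excludes noninvertible observation matrices, which arise whenever there are fewer observations than channel coefficients. It concerns the estimates on bounded sets of observations rather than the MSE. It also gives no rate.

In this paper, we remove all three limitations.

1. Theorem 2 extends the convergence result to arbitrary matrices and to distributions without a density. It also shows that the hypotheses of [1] do not suffice in the rank-deficient case.
2. Theorem 3 gives the optimal worst-case excess MSE, up to logarithmic factors, by a single formula in $K$, the observation matrix, and the noise covariance.
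3. Theorem 4 considers one GMM for all matrices of rank at most $r$ and all signal-to-noise ratios (SNRs) up to $s^2$. Up to logarithmic factors, a small excess MSE $\varepsilon$ requires $\min\{s^{r_*}/\varepsilon,\,s^N\}$ components, where $r_*=\min\{r,N-1\}$, and this many suffice.

Theorems 3 and 4 are the main contributions.

Section II introduces the signal model and Section III reviews earlier work. Section IV states and discusses the results, which are proved in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal B_R$ is the closed ball of radius $R$ about the origin. We write $\varphi$ for the standard Gaussian density on $\mathbb R^N$, $\gamma_R=\mathcal N(0,R^2I)$, and $\delta_x$ for a point mass. Positive constants $c,C$ may change between occurrences. They depend only on $N$ and, where it appears, $p$.

## II. Signal Model

Let
$$y=Ah+n,\qquad h\sim P,\quad n\sim\mathcal N(0,\Sigma),\tag{1}$$
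where $A\in\mathbb R^{m\times N}$, $\Sigma\succ0$, and $h,n$ are independent. Complex models are included by stacking real and imaginary parts. Define
$$J=A^{\mathsf T}\Sigma^{-1}A,\qquad \lambda=\lambda_{\min}(J),\qquad D_J(R)=\det(I+R^2J)^{1/2}.$$

Under any prior, the posterior depends on the observation only through $A^{\mathsf T}\Sigma^{-1}y$, whose law given $h$ is $\mathcal N(Jh,J)$. In the model
$$y=Bh+n,\qquad B=J^{1/2},\quad n\sim\mathcal N(0,I_N),\tag{2}$$
the statistic $By$ has the same law and yields the same posterior. All MSEs therefore agree in the two models. The CMEs of (1) are those of (2) composed with the linear map $B^\dagger A^{\mathsf T}\Sigma^{-1}$. We work with (2) throughout.

## III. Gaussian Mixture Models in the Literature

### A. Gaussian Mixture Models

Let $\mathcal G_K$ be the set of probability measures
$$Q=\sum_{k=1}^K w_k\,\mathcal N(\mu_k,C_k),\qquad w_k\ge0,\quad C_k\succeq0 .$$
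Allowing singular covariances strengthens the lower bounds. Section IV-E explains why the upper bounds do not need them.

### B. Gaussian Mixture Models in Estimation Literature

Our starting point is the following result.

**Theorem 1** ([1, Theorem 2]). *Let $A$ be invertible. Suppose that $P$ and $Q_K$ have continuous densities vanishing at infinity, and that the densities of $Q_K$ converge uniformly to that of $P$. Then the CME of $Q_K$ converges to the CME of $P$ uniformly on every ball.*

This theorem was applied to mixtures of factor analyzers in [2]. Stability of the posterior under perturbations of the prior, for a fixed observation, is studied in [3], [4]. The locally uniform statements in Theorem 2 are of this familiar type.

For $A=I$, the excess MSE is the regret of empirical Bayes theory. Jiang and Zhang [5] and Saha and Guntuboyina [6] bound a regularized version by the Hellinger distance between the observation densities. Chen and Wu [7] obtain unregularized bounds, sharp for compactly supported priors. Liu [8] determines minimax rates in the number of samples under tail constraints. These works use Tweedie's formula, which does not determine the part of the CME in $\ker A$.

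The closest work on the number of components is by Ma, Wu, and Yang [9]. They find optimal rates for approximating one-dimensional Gaussian location mixtures by finite location mixtures in $f$-divergences, and point out the difficulty of lower bounds when the scales may vary. Our loss is different, and the covariances are unrestricted.

We borrow several techniques. Local moment matching is used in [6], [9], and Lemma 1(ii) appears in [5], [6]. Approximation lower bounds through pseudo-dimension are due to Maiorov and Ratsaby [10]. Bartlett and Williamson [11] turn exponentials into polynomials by restricting the inputs to a lattice.

## IV. Main Part

### A. Channel Estimator

For a nonzero finite measure $Q$, let
$$f_Q(y)=\int\varphi(y-Bh)\,dQ(h),\qquad F_Q(y)=\int h\,\varphi(y-Bh)\,dQ(h).$$
Its CME is $\hat h_Q=F_Q/f_Q$. This does not depend on the total mass of $Q$, so we often omit normalization. For a GMM,
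$$\hat h_Q(y)=\frac{\sum_k w_k d_k^{-1/2}e^{-q_k/2}\,m_k}{\sum_k w_k d_k^{-1/2}e^{-q_k/2}},\tag{3}$$
where $S_k=I+BC_kB$, $d_k=\det S_k$, and
$$q_k=(y-B\mu_k)^{\mathsf T}S_k^{-1}(y-B\mu_k),\qquad m_k=\mu_k+C_kBS_k^{-1}(y-B\mu_k).$$

For a finite measure $P$ with finite second moment, put
$$\operatorname{mse}(P,Q)=\int \mathrm E\|h-\hat h_Q(Bh+n)\|^2\,dP(h).$$
By orthogonality, the excess MSE is
$$\Delta_J(P,Q)=\operatorname{mse}(P,Q)-\operatorname{mse}(P,P)=\int f_P\,\|\hat h_Q-\hat h_P\|^2\,dy .$$

### B. Convergence of the Estimator

**Theorem 2.** *Let $P$ be a probability measure on $\mathbb R^N$.*

*(a) If $\operatorname{rank}A=N$ and $Q_K\to P$ weakly, then $\hat h_{Q_K}\to\hat h_P$ uniformly on every ball. If $P$ has a finite second moment, then also $\Delta_J(P,Q_K)\to0$.*

*(b) For arbitrary $A$, uniform convergence on balls holds if $Q_K\to P$ weakly and $\|h\|$ is uniformly integrable under $(Q_K)$.*

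*(c) Let $0<\operatorname{rank}A<N$ and $P=\gamma_1$. There are two sequences of GMMs whose densities converge uniformly to that of $P$, with the following properties. For the first, $\|\hat h_{Q_K}(y)\|\to\infty$ at every $y$. The second has bounded second moments, but $\Delta_J(P,Q_K)\to\infty$.*

*(d) If $P$ has a finite second moment, there is one sequence $Q_K\in\mathcal G_K$ such that, for every $(A,\Sigma)$, $\hat h_{Q_K}\to\hat h_P$ uniformly on every ball and $\Delta_J(P,Q_K)\to0$.*

By Scheffé's lemma, part (a) contains Theorem 1. The proof is in Appendix B.

### C. Rate of Convergence

For $p\ge2$, define
$$\mathcal E_K(J)=\sup_{P:\ \mathrm E_P\|h\|^p\le1}\ \inf_{Q\in\mathcal G_K}\Delta_J(P,Q).$$
The following theorem is proved in Appendix C.

**Theorem 3.** *Let $K\ge K_0(N,p)$ and $\|J\|\ge K^{-2}$. Put*
$$\rho=\min\{R\ge1: D_J(R)\ge K\},\qquad \Phi(R)=\frac{R^{2-p}}{1+\lambda R^2}.$$
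*Then, with constants independent of $J$,*
$$c\,(\log K)^{-p(N+3)}\,\Phi(\rho)\ \le\ \mathcal E_K(J)\ \le\ C\,(\log K)^{pN+1}\,\Phi(\rho).$$

For fixed $(A,\Sigma)$ with $\operatorname{rank}A=r\ge1$, the radius $\rho$ is of order $K^{1/r}$. Hence, up to logarithmic factors,
$$\mathcal E_K(J)\asymp\begin{cases}K^{-p/N},&r=N,\\ K^{-(p-2)/r},&r<N.\end{cases}\tag{4}$$

### D. One Mixture for All Observation Matrices

The GMM in Theorem 3 may depend on $J$. In [1], the GMM is fitted once, without reference to the pilots or the SNR. To capture this, define
$$\mathcal U_K(r,s)=\sup_{P:\ \mathrm E_Pe^{\|h\|}\le5^N}\ \inf_{Q\in\mathcal G_K}\ \sup_{\operatorname{rank}J\le r,\ \|J\|\le s^2}\Delta_J(P,Q).$$
Every distribution with an exponential moment belongs to this class after rescaling. The following theorem is proved in Appendix D.

**Theorem 4.** *Let $N,K,s\ge2$, $1\le r\le N$, and $r_*=\min\{r,N-1\}$. Then:*

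*(a) $\mathcal U_K(r,s)\le C(\log K)^{N+5}\min\{1,s^{r_*}/K\}$.*

*(b) $\mathcal U_K(r,s)\le C\exp\big(-c\,(K^{1/N}/s)^{1/2}\big)$.*

*(c) If $K\le c\,s^N/(\log s)^2$, then $\mathcal U_K(r,s)\ge c(\log s)^{-3}\min\{1,s^{r_*}/K\}$.*

### E. Discussion of Theorems 2–4

The integrability condition in Theorem 2(b) holds when the second moments are bounded. An unconstrained expectation-maximization (EM) step reproduces the second moment of the training data, so the condition is mild for fitted GMMs. Part (c) shows that convergence of the estimates alone does not establish MSE-optimality.

The two rates in (4) reflect the cost of a rare channel of norm $R$ that the mixture does not resolve. With full column rank, the observation still locates the channel up to the noise. With a kernel, the squared error can be of order $R^2$.

Theorem 4 describes three regimes, up to logarithmic factors. The error is constant until $K$ reaches $s^{r_*}$. It then decays like $s^{r_*}/K$ until $K$ reaches $s^N$, and afterwards faster than any power. For $\varepsilon\le c(\log s)^{-3}$, the number of components needed is therefore
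$$\min\{s^{r_*}/\varepsilon,\ s^N\}$$
up to powers of $\log(s/\varepsilon)$. For a single known matrix, Lemmas 1 and 2 with $R$ and $L$ of order $\log(1/\varepsilon)$ show that $Cs^r(\log(1/\varepsilon))^{N+r}$ components suffice. The hard distributions in Theorem 4(c) have smooth densities vanishing at infinity, as in Theorem 1.

Our constructions use point masses, and each $\delta_x$ can be replaced by $\mathcal N(x,t^2I)$. By Lemma 1(i) and dominated convergence, the MSE is jointly continuous in $(t,J)$. A small $t>0$ thus changes it arbitrarily little, uniformly for bounded $J$. All upper bounds consequently hold with positive definite covariances.

## V. Conclusion and Outlook

Suitably chosen GMM estimators are asymptotically MSE-optimal for every channel distribution of finite power and every observation matrix. We determined their worst-case accuracy up to logarithmic factors, both for a known matrix and for all matrices at once.

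The rates concern the best GMM, and we do not claim that EM attains them. The exact logarithmic factors, the dependence of the constants on $N$, and the analogue of Theorem 4 for heavy tails remain open.

## Appendix A: Auxiliary Results

We use the following published facts.

**(F1)** [12]. Given a finite measure concentrated on a Borel set and $V$ integrable functions, there is a positive measure with at most $V$ atoms in that set which gives the same $V$ integrals.

**(F2)** (Warren's bound, in the form of [13].) If $M\ge V$, then $M$ real polynomials of degree at most $d$ in $V$ variables realize at most $(8edM/V)^V$ sign vectors in $\{-1,0,1\}^M$. Consequently, a class of functions whose value at each fixed point is a rational function of degree at most $d$ in $V$ parameters has pseudo-dimension at most $CV\log(2d)$.

**(F3)** [14]. For $0<\varepsilon<1$ and any probability measure, a $[-1,1]$-valued class of pseudo-dimension at most $V$ has an $\varepsilon$-cover in $L^2$ of size at most $(C/\varepsilon)^{CV}$.

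**(F4)** (Relative deviations [15, Theorem 5.1].) Let $\nu$ be the empirical measure of $K\ge2$ independent samples from $P$. With probability at least $1-1/K$, all sets $S$ in a class of VC dimension $V$ satisfy
$$|\nu(S)-P(S)|\le\sqrt{\tau P(S)}+\tau,\qquad \tau=CV(\log K)/K .$$

**(F5)** [16], [17]. For each integer $\kappa\ge5$, some rational function $\sigma_\kappa$ of degree at most $\kappa$ satisfies $|\sigma_\kappa(x)-\sqrt x|\le3e^{-\sqrt\kappa}$ on $[0,1]$. The polynomial $E_\kappa(x)=\sum_{j=0}^\kappa x^j/j!$ satisfies $0\le1/E_\kappa(x)-e^{-x}\le2^{-\kappa}$ on $[0,\infty)$.

Call a finite mixture *$R$-simple* if its components are $\mathcal N(x,t^2I)$ with $\|x\|\le R$ and $0\le t\le R$. Let $P_R$ be the unnormalized restriction of $P$ to $\mathcal B_R$.

**Lemma 1.** *For all $h,y\in\mathbb R^N$:*

*(i) If $Q$ is $R$-simple, then $\|\hat h_Q(y)\|\le R+\|h\|+\frac R2\|y-Bh\|$.*

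*(ii) $\|y-B\hat h_Q(y)\|^2\le2\log\big(Q(\mathbb R^N)/f_Q(y)\big)$.*

*(iii) $f_{\gamma_R}(y)\ge D_J(R)^{-1}e^{-\|h\|^2/(2R^2)}\varphi(y-Bh)$.*

*(iv) If $P_R\ne0$, then $\Delta_J(P,Q)\le\Delta_J(P_R,Q)+\operatorname{mse}(P-P_R,Q)$. For $R$-simple $Q$, the last term is at most $C\int_{\|h\|>R}\|h\|^2dP$.*

*Proof.* (i) Put $G=t^2B(I+t^2B^2)^{-1}$. The CME of $\mathcal N(x,t^2I)$ equals
$$(I-GB)x+GBh+G(y-Bh).$$
Here $0\preceq GB\preceq I$ and $\|G\|\le t/2$. The estimate $\hat h_Q(y)$ is a convex combination of such vectors.

(ii) The posterior expectation of $e^{\|y-Bh\|^2/2}$ is $\varphi(0)Q(\mathbb R^N)/f_Q(y)$. Apply Jensen's inequality and $\varphi(0)\le1$.

(iii) The function $f_{\gamma_R}$ is the density of $\mathcal N(0,I+R^2J)$, and
$$y^{\mathsf T}(I+R^2J)^{-1}y=\min_h\big(\|y-Bh\|^2+\|h\|^2/R^2\big).$$

(iv) The MSE is additive in its first argument, and $\operatorname{mse}(P,P)\ge\operatorname{mse}(P_R,P)\ge\operatorname{mse}(P_R,P_R)$. The last claim follows from (i). ∎

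**Lemma 2.** *Let $P_R\neq0$, $J_0\succeq0$, and let $L\ge1$ be an integer. There is a measure $\nu$ on $\mathcal B_R$, with the mass of $P_R$ and at most $CL^ND_{J_0}(R)$ atoms, such that for all $J\preceq J_0$,*
$$\|f_{P_R}-f_\nu\|_{L^1}\le\frac2{\sqrt{L!}},\qquad \Delta_J(P_R,\nu)\le\frac{8R^2}{\sqrt{L!}}.$$

*Proof.* Use a rectangular grid in an eigenbasis of $J_0$ to partition $\mathcal B_R$ into at most $CD_{J_0}(R)$ cells. Choose it so that each cell has a center $x$ with $(h-x)^{\mathsf T}J_0(h-x)\le1$ on the cell. By (F1), replace $P_R$ on each cell by at most $(L+1)^N$ atoms with the same moments up to degree $L$. This defines $\nu$.

On a cell, $a=B(h-x)$ has norm at most one. Expand $\varphi(y-Bx-a)$ in $a$ to degree $L-1$. The remainder has $L^1(dy)$-norm at most
$$\frac{\|(a^{\mathsf T}\nabla)^L\varphi\|_{L^1}}{L!}\le\frac1{\sqrt{L!}},$$
because the $L$th Hermite polynomial has Gaussian second moment $L!$. The Taylor polynomial and its product with $h$ integrate to zero against $P_R-\nu$ on the cell. This gives the first claim and $\|F_{P_R}-F_\nu\|_{L^1}\le2R/\sqrt{L!}$.

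Both CMEs lie in $\mathcal B_R$, and
$$f_{P_R}(\hat h_{P_R}-\hat h_\nu)=F_{P_R}-F_\nu-(f_{P_R}-f_\nu)\hat h_\nu .$$
Hence $\Delta_J(P_R,\nu)\le2R\cdot4R/\sqrt{L!}$. ∎

## Appendix B: Proof of Theorem 2

*Parts (a) and (b).* Weak convergence is uniform over uniformly bounded, uniformly Lipschitz families of test functions. For $y$ in a ball, the functions $h\mapsto\varphi(y-Bh)$ form such a family. If $B$ is invertible, so do the functions $h\mapsto h\varphi(y-Bh)$.

In case (b), multiply the latter functions by a compactly supported Lipschitz cutoff equal to one on $\mathcal B_R$. By uniform integrability, the resulting errors in $F_{Q_K}$ and $F_P$ vanish uniformly as $R\to\infty$. In both cases, $f_{Q_K}\to f_P$ and $F_{Q_K}\to F_P$ uniformly on balls. Since $f_P$ is positive and continuous, the CMEs converge in the same sense.

For the MSE in (a), tightness gives $R$ with $Q_K(\mathcal B_R)\ge\frac12$ for all $K$. Thus
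$$f_{Q_K}(y)\ge\tfrac12\varphi(0)e^{-(\|y\|+R\|B\|)^2/2}.$$
By Lemma 1(ii) and the invertibility of $B$, $\|\hat h_{Q_K}(y)\|$ is at most a fixed multiple of $1+\|y\|$. Dominated convergence applies.

*Part (c).* Let $v\in\ker B$ be a unit vector. For $Q_K\propto\gamma_1+K^{-1}\mathcal N(K^2v,I)$, both components give the same observation density. Therefore $v^{\mathsf T}\hat h_{Q_K}=K^2/(K+1)$.

For the second sequence, let $K\ge2$ and let $u$ be a unit eigenvector of $B$ with positive eigenvalue. Let $U$ be the closed unit ball about $aBu$, and put
$$Q'=\mathcal N(0,(1-1/K)I),\qquad\alpha=\min_Uf_P,\qquad\beta=\max_Uf_{Q'} .$$
As $a\to\infty$, comparison of the Gaussian exponents gives $\alpha/\beta\to\infty$ and $a^2\beta\to0$. Choose $a\ge1$ with $\alpha/\beta\ge K$ and $a^2\beta\le1/K$. With $b=(\alpha\beta)^{-1/4}$, set
$$Q_K\propto Q'+\beta\,\mathcal N(au+bv,I).$$
Since $\beta(a^2+b^2)\to0$, the densities converge uniformly and the second moments are bounded. On $U$, the posterior weight of the second component is bounded below independently of $K$. As $v^{\mathsf T}\hat h_P=0$, the excess MSE is at least a fixed multiple of $\alpha b^2\ge\sqrt K$.

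*Part (d).* For large integers $j$, let $\nu_j$ come from Lemma 2 with $R=L=j$ and $J_0=j^2I$. Lemma 1(iv) gives $\Delta_J(P,\nu_j)\to0$ for every $J$. The measure $\nu_j$ has the same mass and second moment as $P_j$ on cells of diameter at most $2/j$. After normalization, it therefore converges weakly to $P$ with bounded second moments, and (b) applies. Start with $\delta_0$ and repeat terms so that the $K$th term has at most $K$ atoms. ∎

## Appendix C: Proof of Theorem 3

Throughout, $K$ is large in terms of $N$ and $p$, and $D=D_J$. The assumption on $J$ gives $\rho\le K^2$. Since $D(R)^2-1$ is a polynomial in $R^2$ with nonnegative coefficients and no constant term, for $t\ge1$ we have
$$D(tR)^2-1\ge t^2\big(D(R)^2-1\big).\tag{5}$$
Also, $\Phi(tR)\ge t^{-p}\Phi(R)$.

### A. Upper Bound

Put $L=\lceil\log K\rceil$, $t=C_1L^N$ with a large constant $C_1$, and $R=\rho/t$.

If $R\le2$, take $Q=\gamma_1$. Its estimation error is $(I+J)^{-1}(h-Bn)$. Its MSE is therefore at most
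$$\frac{N+1}{1+\lambda}=(N+1)\Phi(1)\le Ct^p\Phi(\rho).$$

Now let $R>2$. Then $P_R\ne0$ and $D(\rho)=K$, so (5) gives $D(R)\le1+K/t$. Lemma 2 with $J_0=J$ yields $\nu$ with at most $K-1$ atoms. Take
$$Q=\nu+w\gamma_R,\qquad w=K^{-4p-4}.$$
Note that $2/\sqrt{L!}\le w$.

Write $\pi=wf_{\gamma_R}/f_Q$, so that $\hat h_Q=(1-\pi)\hat h_\nu+\pi\hat h_{\gamma_R}$. We have
$$\int f_{P_R}\pi\le\|f_{P_R}-f_\nu\|_{L^1}+\int f_Q\pi\le2w .$$
Lemma 1(i) gives $\int f_{P_R}\|\hat h_{\gamma_R}-\hat h_{P_R}\|^4\le CR^4$. By convexity and the Cauchy–Schwarz inequality,
$$\Delta_J(P_R,Q)\le\Delta_J(P_R,\nu)+CR^2\sqrt w\le CR^2K^{-2p-2}\le C\Phi(R).$$
The last step uses $R\le K^2$ and $1+\lambda R^2\le D(R)^2\le K^2$.

For the tail, Lemma 1(iv) gives $\operatorname{mse}(P-P_R,Q)\le CR^{2-p}$. If $\lambda>0$, parts (ii) and (iii) also give, at $y=Bh+n$,
$$\lambda\|h-\hat h_Q(y)\|^2\le2\|n\|^2+2\|y-B\hat h_Q(y)\|^2\le4\|n\|^2+\frac{2\|h\|^2}{R^2}+4\log\frac{2D(R)}w .$$
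Integration yields $\operatorname{mse}(P-P_R,Q)\le CLR^{-p}/\lambda$. The smaller of the two tail bounds is at most $CL\Phi(R)$. Hence
$$\Delta_J(P,Q)\le CL\Phi(R)\le CLt^p\Phi(\rho),$$
which is the upper bound.

### B. Lower Bound

*The priors.* Choose coordinates in which $B=\operatorname{diag}(s_1,\dots,s_N)$ with $s_1\ge\dots\ge s_N$. Put
$$\Lambda=\log K,\qquad M=\lceil K\Lambda^2\rceil,\qquad t=\Lambda^{N+3},\qquad R=t\rho .$$
By (5),
$$\prod_i\max\{1,s_iR/\Lambda\}\ge\frac{D(R)}{(\sqrt2\Lambda)^N}\ge cK\Lambda^3\ge M+1 .$$
We can thus choose a set $Z$ of $M$ nonzero integer vectors with $0\le z_i\le\min\{M,s_iR/\Lambda\}$. Define
$$x_z=\Lambda B^\dagger z,\qquad a=\min\{R,1/s_N\},\qquad v=ae_N,$$
where $1/0=\infty$. Then $Bx_z=\Lambda z$, $\|Bv\|\le1$, and $\|x_z\|\le\sqrt N\min\{R,\Lambda Ma\}$. For $\xi\in\{\pm1\}^Z$, let
$$P_\xi=(1-w)\delta_0+\frac wM\sum_{z\in Z}\delta_{x_z+\xi_zv},\qquad w=\big((\sqrt N+1)R\big)^{-p}.$$
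These priors satisfy the moment constraint, and $w\ge K^{-C}$.

*The optimal MSE.* The images of the atoms under $B$ are at least $\Lambda-2$ apart. Estimating $h$ by the atom with the nearest image gives
$$\operatorname{mse}(P_\xi,P_\xi)\le C(\Lambda Ma)^2\Pr(\|n\|\ge\Lambda/2-1)\le wa^2/100,\tag{6}$$
because this probability decays faster than every power of $K$.

*The sign vectors of GMMs.* For $Q\in\mathcal G_K$ and $u\in\mathbb R^N$, consider
$$\Big(\operatorname{sign}\,e_N^{\mathsf T}\big(\hat h_Q(\Lambda z+u)-x_z\big)\Big)_{z\in Z}.\tag{7}$$
By (3), each entry is the sign of $\sum_ke^{\alpha_k(z)}\beta_k(z)$, where $\alpha_k$ is quadratic and $\beta_k$ is affine. Their coefficients depend on $(Q,u)$.

Take as variables the coefficients of the $\beta_k$ and the exponentials of the coefficients of the $\alpha_k$. Since $z\in\{0,\dots,M\}^N$, each sum is a polynomial of degree at most $CM^2$ in at most $CK$ variables. By (F2), the vector (7) takes at most $e^{CK\log K}$ values as both $Q$ and $u$ vary.

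By Hoeffding's inequality, a given sign vector differs in fewer than $M/4$ places from at most a fraction $e^{-M/8}$ of the $\xi$. Since $M/8>CK\log K$, some $\xi$ differs from every vector (7) in at least $M/4$ places. Fix this $\xi$.

*The MSE of GMMs.* Given $h=x_z+\xi_zv$, the offset $u=y-\Lambda z$ has density at least
$$\varphi_*(u)=\min\{\varphi(u-Bv),\varphi(u+Bv)\}.$$
As $\|Bv\|\le1$, we have $\int\varphi_*\ge0.3$. Each sign disagreement causes an error of at least $a$. Thus every $Q\in\mathcal G_K$ satisfies
$$\operatorname{mse}(P_\xi,Q)\ge\frac wM\int\varphi_*(u)\,\frac M4a^2\,du\ge0.075\,wa^2 .$$
Together with (6), this gives $\Delta_J(P_\xi,Q)\ge cwa^2\ge c\Phi(R)\ge ct^{-p}\Phi(\rho)$. ∎

## Appendix D: Proof of Theorem 4

The choice $Q=\delta_0$ always gives $\Delta_J(P,Q)\le C$. Moreover, $\int_{\|h\|>R}\|h\|^2dP\le Ce^{-R/2}$.

### A. Proof of Part (a)

We may assume that $K$ is large and $s\le K$, since otherwise $\delta_0$ suffices. Put $\ell=\log K$ and $R=2\ell$, and let $\bar P$ be $P$ conditioned on $\mathcal B_R$.

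Intersections of a half-space with a strict or nonstrict sublevel set of a quadratic polynomial form a class of VC dimension at most $C$. Let $\nu$ be an empirical measure of $K-1$ samples from $\bar P$ that satisfies (F4) for this class, with $\tau=C\ell/K$. Set
$$Q=\nu+w\gamma_R,\qquad w=K^{-N-6}.$$
This mixture does not depend on $J$. By Lemma 1(iv), $\Delta_J(P,Q)\le\Delta_J(\bar P,Q)+C/K$.

Fix an admissible $J$ and write $f=f_{\bar P}$. Call $y$ *typical* if $f(y)\ge K^{-N-3}$. The other observations have probability at most
$$C(sR+\ell)^NK^{-N-3}+\Pr(\|n\|>\ell)\le K^{-2}.$$
By Lemma 1(i) and the Cauchy–Schwarz inequality, they contribute at most $CR^2/K$.

Now fix a typical $y$ and define
$$S=\{h\in\mathcal B_R:\|y-Bh\|\le\ell\},\qquad\psi(y)=\max_{h\in\mathcal B_R}\varphi(y-Bh).$$
Since $\psi\ge f\ge K^{-N-3}$, the set $S$ is nonempty. Lemma 1(i) then gives $\|\hat h_Q\|,\|\hat h_{\gamma_R}\|\le C\ell^2$. Part (iii) gives $f_Q(y)\ge K^{-C}$, so by part (ii) both $B\hat h_Q$ and $B\hat h_{\bar P}$ are within $C\sqrt\ell$ of $y$. Hence $S\cup\{\hat h_Q,\hat h_{\bar P}\}$ has diameter at most
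$$d=C\ell^2/\sqrt{1+\lambda}.$$

We estimate the right side of
$$f\,(\hat h_{\bar P}-\hat h_Q)=\int(h-\hat h_Q)\,\varphi(y-Bh)\,d(\bar P-\nu-w\gamma_R).\tag{8}$$
For a unit vector $u$ and $h\in S$,
$$\big(u^{\mathsf T}(h-\hat h_Q)\big)_+\varphi(y-Bh)=\int_0^d\!\!\int_0^\psi\mathbf 1\{u^{\mathsf T}(h-\hat h_Q)>t',\ \varphi(y-Bh)>t\}\,dt\,dt'.$$
Apply (F4) to these sets intersected with $\{\|y-Bh\|\le\ell\}$, use the Cauchy–Schwarz inequality in $t$, and repeat with $-u$. The contribution of $\bar P-\nu$ on $S$ to (8) has norm at most $2d(\sqrt{\tau\psi f}+\tau\psi)$. The remaining terms have norm at most $C\ell^2(e^{-\ell^2/2}+w)\le d\tau\psi$.

If $f\ge\tau\psi$, it follows that
$$f\,\|\hat h_{\bar P}-\hat h_Q\|^2\le25d^2\tau\psi .$$
If $f<\tau\psi$, the diameter bound gives the same inequality. Finally, $\int\psi\le\sqrt e\,D_J(R)$ by Lemma 1(iii). The typical observations therefore contribute at most
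$$\frac{C\ell^{N+5}}K\cdot\frac{\det(I+J)^{1/2}}{1+\lambda}\le\frac{C\ell^{N+5}s^{r_*}}K.\qquad∎$$

### B. Proof of Part (b)

Let $R=L=\lfloor c(K^{1/N}/s)^{1/2}\rfloor$. If $L$ is below a suitable constant, use $\delta_0$. Otherwise $P_R\neq0$, and Lemma 2 with $J_0=s^2I$ gives at most $C(sL^2)^N\le K$ atoms. By Lemma 1(iv), the excess MSE is at most $8L^2/\sqrt{L!}+Ce^{-L/2}$ for all $J\preceq s^2I$. ∎

### C. Proof of Part (c)

By monotonicity in $r$, we may assume $r<N$. For a large constant $C_2$, chosen last, put
$$\theta=\min\Big\{1,\frac{s^r}{C_2K(\log s)^2}\Big\},\qquad b=\theta^{-1/(N-r)} .$$
Taking the constant in the hypothesis small ensures that $s$ is large and $1\le b\le s$. We construct many priors with well-separated CMEs and show that $K$-component estimators cannot approximate all of them.

*Step 1: Frequencies and observation matrices.* For a large constant $\Lambda$, let
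$$\Omega=\Lambda\mathbb Z^N\cap\big([s,2s]^r\times[0,b]^{N-r}\big),\qquad M=|\Omega| .$$
Let $g$ be uniform on $[-2b/s,2b/s]^{N-r}$. Let $\Pi_g$ be the orthogonal projection with kernel $\{(x,x_1g):x\in\mathbb R^r\}$, and set $B=s(I-\Pi_g)$. Then $J=B^2$ is admissible.

Write $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ for the $L^2$ norm and inner product under the law of $(g,y)$ when $h\sim\gamma_1$. Define
$$(Tu)(g,y)=\mathrm E_{\gamma_1}[u(h)\,\Pi_gh\mid g,y].$$
Let $e_\omega(h)=e^{i\omega^{\mathsf T}h}$, $\omega_\perp=\Pi_g\omega$, and $\omega_\parallel=\omega-\omega_\perp$. Gaussian conditioning gives
$$Te_\omega=i\omega_\perp\exp\Big(-\frac{\|\omega_\perp\|^2}2-\frac{\|\omega_\parallel\|^2}{2(1+s^2)}+\frac{is\,\omega_\parallel^{\mathsf T}y}{1+s^2}\Big).$$

For $\omega,\omega'\in\pm\Omega$, averaging the difference of the phases over $y$ produces a factor at most $e^{-\|\omega_\parallel-\omega'_\parallel\|^2/4}$. Using $\|\omega_\perp-\omega'_\perp\|^2\le2\|\omega_\perp\|^2+2\|\omega'_\perp\|^2$ and $\|\omega\|^2\le4Ns^2$, we obtain
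$$|\langle Te_\omega,Te_{\omega'}\rangle_*|\le Ce^{-\|\omega-\omega'\|^2/8}\,\mathrm E_ge^{-\|\omega_\perp\|^2/8},\qquad \|Te_\omega\|_*^2\ge c\,\mathrm E_g\big[\|\omega_\perp\|^2e^{-\|\omega_\perp\|^2}\big].$$

Put $\zeta=(\omega_{r+1},\dots,\omega_N)-\omega_1g$. Then
$$\|\zeta\|/(1+2\sqrt N)\le\|\omega_\perp\|\le\|\zeta\| .$$
The vector $\zeta$ is uniform on a cube which contains $[-1,1]^{N-r}$ and has side length between $4b$ and $8b$. Both expectations over $g$ thus lie between $c\theta$ and $C\theta$, with constants independent of $\Lambda$.

Fix $\Lambda$ so large that, in each row of the Gram matrix of $(Te_\omega)_{\omega\in\pm\Omega}$, the absolute off-diagonal entries sum to at most half the diagonal entry. Then, for all coefficients $\alpha_\omega$,
$$c\theta\sum|\alpha_\omega|^2\le\Big\|\sum\alpha_\omega Te_\omega\Big\|_*^2\le C\theta\sum|\alpha_\omega|^2 .\tag{9}$$
Also, $cs^r/\theta\le M\le(2s)^N$.

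*Step 2: Separated priors.* For $\xi\in\{\pm1\}^\Omega$, let
$$u_\xi(h)=a\sum_{\omega\in\Omega}\xi_\omega\cos(\omega^{\mathsf T}h).$$
This function is periodic and $CasM$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $1/(sM)$ in a period cell, which has at most $s^C$ points. It shows that at least half of the $\xi$ satisfy $\|u_\xi\|_\infty\le C_3a\sqrt{M\log s}$. Choose $a$ so that this bound equals a small constant $\beta\le1/5$.

Greedy selection among these $\xi$ gives a set $\Xi$ with $|\Xi|\ge\frac12e^{M/8}$ and pairwise Hamming distances at least $M/4$. For $\xi\in\Xi$, let $P_\xi\propto(1+u_\xi)\gamma_1$. Its density relative to $\gamma_1$ lies in $[2/3,3/2]$, so
$$\mathrm E_{P_\xi}e^{\|h\|}\le\tfrac32(2\sqrt e)^N\le5^N .$$

Under $\gamma_1$ and given $g$, the vector $\Pi_gh$ is centered and independent of $y$. Therefore
$$H_\xi:=\Pi_g\hat h_{P_\xi}=\frac{Tu_\xi}{1+\mathrm E_{\gamma_1}[u_\xi\mid g,y]},\qquad\|H_\xi-Tu_\xi\|_*\le2\beta\|Tu_\xi\|_* .$$
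By (9), $\|Tu_\xi\|_*^2\le Ca^2M\theta$, and $\|Tu_\xi-Tu_{\xi'}\|_*^2\ge ca^2M\theta$ for distinct $\xi,\xi'\in\Xi$. Fixing $\beta$ small enough gives $\|H_\xi\|\le1$ pointwise and
$$\|H_\xi-H_{\xi'}\|_*\ge\eta,\qquad\eta^2=c\theta/\log s\le1 .\tag{10}$$

Suppose now that every $\xi\in\Xi$ has some $Q_\xi\in\mathcal G_K$ with
$$\Delta_J(P_\xi,Q_\xi)\le\eta^2/100\quad\text{for all admissible }J.\tag{11}$$
The density bound then implies $\|\Pi_g\hat h_{Q_\xi}-H_\xi\|_*\le\eta/8$.

*Step 3: Accuracy at low SNR controls the parameters.* Let $Q=Q_\xi$. Apply (11) with $B=tvv^{\mathsf T}$, where $\|v\|=1$ and $0<t\le1$. The CME depends only on $z=v^{\mathsf T}y$. With $X=v^{\mathsf T}h$, put
$$W(z)=\int e^{tzX-t^2X^2/2}\,dQ,\qquad\text{so that}\qquad(\log W)'=t\,v^{\mathsf T}\hat h_Q .$$
By (11), $\mathrm E_{P_\xi}\|\hat h_Q\|^2\le C$. Under $P_\xi$, the density of $z$ is at least $c$ on $[-1,1]$. Hence $\int_{-1}^1|(\log W)'|\le Ct$. Since $W(0)\le1$,
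$$\int(\cosh(tX)-1)\,e^{-t^2X^2/2}\,dQ=\frac{W(1)+W(-1)}2-W(0)\le Ct .$$
Thus $Q(1\le t|X|\le2)\le Ct$. Summing over $t=2^{-j}/x$, $j\ge0$, gives $Q(|X|\ge x)\le C/x$ for $x\ge1$. For $0<x<1$, this bound is trivial.

The $k$th component gives probability at least $0.15$ to the event $|X|\ge|v^{\mathsf T}\mu_k|+(v^{\mathsf T}C_kv)^{1/2}$. As $v$ is arbitrary,
$$Q(\mathcal B_{C})\ge\tfrac12,\qquad w_k\big(\|\mu_k\|+\|C_k\|^{1/2}\big)\le C\quad\text{for all }k.\tag{12}$$

*Step 4: Rational approximation of the estimator.* Let $Q$ satisfy (12), and let $\|B\|\le s$ and $\|y\|\le s^2$. The denominator of (3) equals $f_Q(y)/\varphi(0)$, which is at least $e^{-Cs^4}$. Since $\|C_k^{1/2}BS_k^{-1/2}\|\le1$, we also have
$$w_k\|m_k\|\le w_k\big(\|\mu_k\|+\|C_k\|^{1/2}\sqrt{q_k}\big)\le C(1+q_k).$$
In particular, the numerator of (3) has norm at most $CK$.

Take $\kappa=\lceil s^{10}\rceil$. In (3), replace $d_k^{-1/2}e^{-q_k/2}$ by
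$$\sigma_\kappa(1/d_k)\,E_\kappa(q_k/4)^{-2},$$
and call the result $\tilde h_Q$. By (F5) and $e^x\ge E_\kappa(x)\ge1+x$, each replacement has error at most $Ce^{-\sqrt\kappa}/(1+q_k)$. Numerator and denominator thus change by at most $CKe^{-s^5}$. As $K\le s^N$ and $s$ is large, the new denominator is positive and
$$\|\tilde h_Q-\hat h_Q\|\le e^{-s}.$$

For fixed $(g,y)$, each coordinate of $\Pi_g\tilde h_Q$ is a rational function of degree at most $CK\kappa$ in the at most $CK$ parameters of $Q$. By (F2), each coordinate class has pseudo-dimension at most $CK\log s$.

*Step 5: Counting.* Define $G_\xi$ by clipping the coordinates of $\Pi_g\tilde h_{Q_\xi}$ to $[-1,1]$ when $\|y\|\le s^2$, and set $G_\xi=0$ otherwise. These operations do not increase the pseudo-dimension. Clipping does not increase the distance to $H_\xi$, and $\Pr(\|y\|>s^2)\le Ce^{-cs^2}$. Since $\eta\ge s^{-C}$,
$$\|G_\xi-H_\xi\|_*\le\eta/8+e^{-s}+Ce^{-cs^2}\le\eta/4 .$$
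By (10), the $G_\xi$ are $\eta/2$-separated. Applying (F3) to each coordinate yields
$$M/8-\log2\le\log|\Xi|\le CK\log s\,\log(C/\eta)\le CK(\log s)^2,$$
with $C$ independent of $C_2$. But $M\ge cs^r/\theta\ge cC_2K(\log s)^2$, which is a contradiction for large $C_2$.

Hence, for some $\xi$, no $Q\in\mathcal G_K$ satisfies (11). We conclude that
$$\mathcal U_K(r,s)\ge\frac{\eta^2}{100}\ge\frac c{(\log s)^3}\min\Big\{1,\frac{s^r}K\Big\}.\qquad∎$$
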